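# Equal Treatment Can Make You Wait: The Round Complexity of the Symmetric Probably Approximate Least Core

Claude

*Autonomous unpublished manuscript*

## Abstract

Yan and Procaccia proposed the least core as a replacement for the Shapley value in machine learning. Its egalitarian point is efficient, symmetric and pays null players nothing, and a probably approximate least core allocation can be computed from one batch of sampled coalitions. We ask what it costs to have the axioms and the approximation together.

For coalitions drawn from a product distribution with two different inclusion probabilities, and for small constant error, we prove that symmetry alone forces any algorithm with polynomially many value queries to use $\Omega((n/\log n)^{1/3})$ adaptive rounds, where $n$ is the number of players. With fewer rounds, say $r$, it needs $2^{\Omega(n/r^3)}$ queries. This holds even for monotone simple games. The round bound is tight up to a factor of $\log n$: for every game with values in $[0,1]$, every distribution and constant error, we obtain all three axioms exactly with polynomially many queries in $O(n^{1/3}\log^{2/3}n)$ rounds. For permutation-invariant distributions, including the uniform one, a single round suffices for symmetry.

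## 1 Introduction

Two vendors who supply interchangeable data expect to be paid the same amount. This requirement is the *symmetry* axiom. Together with efficiency, null player and linearity, it characterizes the Shapley value.

Yan and Procaccia (2021) argue that credit assignment should give up linearity in exchange for stability, and use the *least core*. Their axiomatic argument is that the least core allocation of smallest Euclidean norm, called the egalitarian least core, keeps the other three axioms. Their computational argument is that, for any distribution over coalitions, a linear program on polynomially many samples yields an allocation that meets the least core constraint of most coalitions.

These arguments concern different allocations. Yan and Procaccia connect them in their Appendix D by adding a norm-minimization step, and they assert that the result satisfies the three axioms. As displayed, however, that step has a constraint for every coalition, so it loses the savings from sampling. One might hope to restrict it to the sample, to break ties differently, or to add some carefully chosen coalitions to the batch.

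We show that no such repair works for general distributions. The obstacle is *adaptivity*. An algorithm that is symmetric, approximately stable and query-efficient must wait for answers polynomially many times. When each query is a training run, this limits how much of the work can be done in parallel.

### 1.1 Our Results

Our main result is a lower bound (Theorem 3). Suppose that players join the random coalition independently, a third of them with probability $a$ and the rest with probability $b\ne a$. For small constants $\epsilon,\delta$, and for $r$ up to order $(n/\log n)^{1/3}$, finding a symmetric allocation in the $(\epsilon,\delta)$-probably approximate least core in $r$ rounds takes $2^{\Omega(n/r^3)}$ queries. The bound applies to randomized algorithms that know the distribution and choose their queries freely. It holds for monotone simple games, and it covers the case in which stability is demanded of just *one known coalition*.

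We match the exponent up to a factor of $\log^3 n$ (Theorem 1). Our algorithm handles all games with values in $[0,1]$ and all distributions, and its output satisfies efficiency, symmetry and null player exactly on every run. Thus, for polynomially many queries and small constant error, the worst-case number of rounds is $\widetilde\Theta(n^{1/3})$ with symmetry, whereas one round suffices without it.

Two shorter results mark the limits of this phenomenon. If the distribution is invariant under permutations of the players, then symmetry can be achieved in one round (Theorem 2). For general distributions and games that need not be monotone, symmetry requires $\Omega(n^2)$ queries with any number of rounds (Theorem 4). The logarithmic sample bound of Yan and Procaccia therefore cannot be combined with symmetry.

### 1.2 Related Work

Learning core allocations from samples was studied by Balcan, Procaccia, and Zick (2015) and by Balkanski, Syed, and Vassilvitskii (2017). Yan and Procaccia (2021), whose work is closest to ours, extend this approach to the least core. They also prove an exponential sample lower bound for the nucleolus. That bound concerns approximating one particular allocation, while our problem accepts any symmetric allocation that is approximately stable.

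Gemp et al. (2024) give iterative sampling methods for the least core. Harris, Prasad, and Trockman (2026) point out the exponential size of the norm-minimization step. They give adaptive algorithms with guarantees on stability and on the norm of the output, which do not imply symmetry. Li et al. (2026) verify equal treatment and other axioms for the exact egalitarian least core. Kera, Yamauchi, and Nagarajan (2026) observe experimentally that sampling can degrade the attributions of least core selection rules. We know of no earlier lower bound on rounds for the probably approximate least core, and of no earlier polynomial-query algorithm for it that provably satisfies the three axioms in general games.

Counting rounds of oracle queries goes back to Karp, Upfal, and Wigderson (1988), and is now common in submodular optimization (Balkanski and Singer 2018; Chakrabarty, Chen, and Khanna 2021). Our lower bound borrows hidden blocks with staggered thresholds from the $\widetilde\Omega(n^{1/3})$ bound of Karp et al. for finding a matroid basis. Our addition is a way to make such blocks conceal whether symmetry or stability should decide the payments.

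Our algorithm uses several familiar tools: testing symmetry by permuting inputs (Blais, Weinstein, and Yoshida 2015), averaging along random matchings (Ghosh and Muthukrishnan 1996), charging a refinement to its smaller pieces (Hopcroft 1971), and counting pivotal coordinates (Russo 1981).

## 2 Preliminaries

A *game* has players $N=\{1,\dots,n\}$, with $n\geq 2$, and a function $v:2^N\to[0,1]$ with $v(\emptyset)=0$. It is *monotone simple* if $v$ is nondecreasing, takes values in $\{0,1\}$, and has $v(N)=1$. We write $x(S)=\sum_{i\in S}x_i$. An *allocation* is a vector $x\in\mathbb R^N$ that is *efficient*, meaning $x(N)=v(N)$.

The *least core* (Maschler, Peleg, and Shapley 1979) consists of the allocations attaining
$$e^\star=\min_{x}\max_{S\subseteq N}\big(v(S)-x(S)\big)\in[0,1].$$
Every least core allocation $x^\star$ satisfies
$$\|x^\star\|_1\le 3. \tag{1}$$
Indeed, its negative coordinates sum to at least $-e^\star\ge-1$, and all its coordinates sum to at most $1$.

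Following Yan and Procaccia, an allocation $x$ is in the *$(\epsilon,\delta)$-probably approximate least core* for a distribution $\mathcal D$ on $2^N$ if
$$\Pr_{S\sim\mathcal D}\big[x(S)+e^\star+\epsilon\ge v(S)\big]\ge1-\delta.$$
For brevity we call such an allocation *$(\epsilon,\delta)$-stable*.

Let $(ij)S$ be the image of $S$ under the transposition of $i$ and $j$. Players $i$ and $j$ are *twins* if $v((ij)S)=v(S)$ for all $S$. An allocation is *symmetric* if it pays twins equally. Player $i$ is *null* if $v(S\cup\{i\})=v(S)$ for all $S$, and the *null player* axiom requires that such players be paid zero.

An *$(r,q)$-algorithm* is a randomized algorithm that queries at most $q$ values of $v$ in at most $r$ rounds. The queries of a round may depend on the answers from earlier rounds only. Drawing coalitions from $\mathcal D$, without their values, is free.

## 3 Theoretical Results

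### 3.1 Achieving the Axioms

An algorithm cannot confirm that two players are twins without inspecting exponentially many coalitions. It can, however, find proof that they are not. Our algorithm pays two players differently only when it holds such a proof, and it collects proofs until this restriction is compatible with stability.

**Theorem 1.** *Let $\epsilon,\delta,\Delta\in(0,1)$ and $K\ge1$. There is an $(r,q)$-algorithm with*
$$r=O\Big(\big(1+(n/K)^{1/3}\big)\log\frac n\epsilon\Big),\qquad q=2^{O(K)}\,\mathrm{poly}\Big(n,\frac1\epsilon,\frac1\delta,\log\frac1\Delta\Big)$$
*such that, for every game and every distribution $\mathcal D$, its output always satisfies efficiency, symmetry and null player, and is $(\epsilon,\delta)$-stable with probability at least $1-\Delta$.*

The proof is in Appendix A. For constant $\epsilon,\delta,\Delta$, the choice $K=\log_2 n$ gives polynomially many queries in $O(n^{1/3}\log^{2/3}n)$ rounds. The polynomial has high degree, and we do not claim that the algorithm is practical.

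Adaptivity is needed because the algorithm must explore rearrangements of the sampled coalitions. If those rearrangements are themselves distributed according to $\mathcal D$, one round is enough, as we prove in Appendix B.

**Theorem 2.** *Let $\epsilon,\delta,\Delta\in(0,1)$, and let $\mathcal D$ be invariant under all permutations of $N$. For every game, one round of $\mathrm{poly}(n,1/\epsilon,1/\delta,1/\Delta)$ queries suffices to compute an allocation that is always symmetric and is $(\epsilon,\delta)$-stable with probability at least $1-\Delta$.*

### 3.2 The Cost of Symmetry

Let $n$ be divisible by $3$, let $A$ consist of the first $n/3$ players, and let $B=N\setminus A$. Under $\mathcal D_{a,b}$, players join the coalition independently, with probability $a$ for members of $A$ and $b$ for members of $B$. Theorem 2 applies when $a=b$. Every other fixed choice is hard.

**Theorem 3.** *Fix distinct $a,b\in[0,1]$. There are constants $\epsilon,\delta,c>0$ such that the following holds for all sufficiently large $n$ divisible by $3$ and all $1\le r\le c(n/\log n)^{1/3}$. Suppose that, on every monotone simple game, an $(r,q)$-algorithm returns a symmetric $(\epsilon,\delta)$-stable allocation for $\mathcal D_{a,b}$ with probability at least $2/3$. Then*
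$$q\ge 2^{cn/r^3}.$$
*For $\mathcal D_{1,0}$, which is supported on the single coalition $A$, one may take any fixed $\epsilon<1/6$ and $\delta<1$, with $c$ depending on $\epsilon$.*

The proof is in Appendix C. The case $r=1$ shows that a single batch must contain $2^{\Omega(n)}$ coalitions, however they are chosen and however their values are used.

In the setting of Theorem 3, the optimal number of queries for $r$ rounds satisfies
$$\Omega(n/r^3)\le\log q\le O(n\log^3n/r^3).$$
For the upper bound, use Theorem 1 with $K=\Theta(n\log^3n/r^3)$ when $r$ exceeds a large constant times $\log n$. For smaller $r$, query every coalition and return the egalitarian least core.

Even unlimited adaptivity leaves a polynomial cost, as we prove in Appendix D.

**Theorem 4.** *Let $n$ be divisible by $3$, $\epsilon<2/3$ and $\delta<1$. Suppose that, on every $\{0,1\}$-valued game, monotone or not, an $(r,q)$-algorithm returns a symmetric $(\epsilon,\delta)$-stable allocation for $\mathcal D_{1,0}$ with probability at least $2/3$. Then $q\ge 2n^2/27$, regardless of $r$.*

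The logarithmic sample bound of Yan and Procaccia assumes that the values of nonempty coalitions lie within a constant ratio of each other. Both of our lower bounds survive this assumption. For a small constant $\lambda>0$, replace $v(S)$ by $\lambda+(1-\lambda)v(S)$ for all $S\neq\emptyset$. This preserves twins and the value $v(N)=1$ of our hard games, decreases no value, and raises $e^\star$ by at most $\lambda$. An $(\epsilon-\lambda,\delta)$-stable allocation of the new game is therefore $(\epsilon,\delta)$-stable in the original one.

## 4 Interlude: What This Means for the Core and the Shapley Value

**The Shapley value needs one round.** The following elementary rounding provides a point of comparison. Consider a monotone game with $v(N)=1$. One batch of random permutations gives, with high probability, nonnegative estimates of all Shapley values to within $\eta$. Sort the estimates together with the number $0$, and start a new group at each gap larger than $2\eta$. Replace each estimate by the smallest number in its group, and normalize the sum to $1$. Twins now receive equal amounts, null players receive zero, and the $\ell_1$ error is $O(n^2\eta)$. So on the games of Theorem 3, the Shapley value can be approximated with all three axioms in one polynomial-size batch, and the least core cannot.

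**Approximate symmetry is also expensive.** Theorem 3 does not depend on exact equality. Take $\mathcal D_{1,0}$ and allow the payments of twins to differ by $\eta/n$, an $\eta$ fraction of the average payment. The proof uses symmetry only to deduce $x(A)=1/3$, and this becomes $x(A)\le1/3+2\eta/9$. The lower bound therefore holds for all constants with $\epsilon+2\eta/9<1/6$.

**The distribution matters.** In the guarantees of Yan and Procaccia, the designer may choose any $\mathcal D$ at no extra cost. With symmetry this freedom has a price. Uniform sampling admits one round. Sampling one known third of the vendors at a different rate requires $\widetilde\Theta(n^{1/3})$ rounds, for polynomially many queries and sufficiently small constant error.

## 5 Conclusion

The axioms of the egalitarian least core can be combined with a polynomial-query stability guarantee for arbitrary distributions, but in the worst case this takes $\widetilde\Theta(n^{1/3})$ rounds. A factor of $\log n$ remains between our bounds. Our hard games are also synthetic, and it would be useful to know whether the games that arise from supervised learning admit fewer rounds.

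## A Proof of Theorem 1

The algorithm maintains a partition of the players that never separates twins. It gradually shuffles the sampled coalitions within the classes, and it refines the partition whenever shuffling is seen to change a value. The resulting shuffle nearly preserves the values of the samples. Applying its adjoint to an unknown least core allocation gives a vector that is stable on the samples and nearly constant on classes. Once we know that such a vector exists, a linear program finds one.

The exponent $1/3$ comes from the step size. After $d$ players split off, the shuffle can safely advance by about $1/\sqrt d$, and the values of $d$ sum to $O(n\log n)$.

**Padding.** Add a set $V$ of $\lceil12n/\epsilon\rceil$ virtual players. Write $\bar N=N\cup V$ and $\bar n=|\bar N|$, and extend the game by $v(T)=v(T\cap N)$. Twins remain twins, and all virtual players and null players are twins of one another. For the analysis, fix a least core allocation $x^\star$ of the original game and extend it by zeros. Then
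$$x^\star(T)\ge v(T)-e^\star\qquad\text{for all }T\subseteq\bar N. \tag{2}$$

**Probes.** To *probe* $T$ is to query every $T'$ with $|T'|=|T|$ and $|T'\triangle T|\le4$. This takes at most $\bar n^4$ nonadaptive queries. Form a graph $G_T$ on $\bar N$ in which $i$ and $j$ are adjacent unless two of these coalitions, of the form $T'$ and $(ij)T'$, have different values.

**Lemma 1.** *Twins lie in the same component of $G_T$. If $i$ and $j$ lie in the same component, then $v((ij)T)=v(T)$.*

*Proof.* Twins are adjacent. For the second claim we may assume that $i\in T$ and $j\notin T$. Take a simple path from $i$ to $j$. Let $i=i_1,\dots,i_k$ be its vertices in $T$, in order, and let $i_{k+1}=j$. Put $T^{k+1}=T$ and $T^l=T-i_l+j$ for $l\le k$.

As $i'$ moves along the path from $i_l$ to $i_{l+1}$, the coalition $T^{l+1}-i_l+i'$ moves from $T^{l+1}$ to $T^l$. All these coalitions belong to the probe, and consecutive ones differ by transposing adjacent vertices. Hence they have the same value. It follows that $v(T)=v(T^1)=v((ij)T)$. □

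Let $\mathcal P$ be the common refinement of the component partitions of all probes made so far. It never separates twins. In particular, one class $Z$ contains $V$ and every null player.

**The first round.** Draw $S_1,\dots,S_m\sim\mathcal D$, where $m=O((n+\log(1/\Delta))/\delta^2)$. For each of $N,S_1,\dots,S_m$, probe every coalition in a chain that builds it from $\emptyset$ one player at a time.

If all of $N,S_1,\dots,S_m$ have value $0$, go directly to the final step. Otherwise some probed $T\subseteq N$ and some $i\in T$ satisfy $v(T)\ne v(T-i)$. Since $v(T-i)=v((ij)T)$ for $j\in V$, Lemma 1 gives $i\notin Z$. Let $W$ be the set $N\setminus Z$ at this moment. From now on, $W$ is a fixed nonempty union of classes that is disjoint from $Z$.

Define a random coalition $T_0$ by choosing $\ell\in\{1,\dots,m\}$ and $i_0\in W$ independently and uniformly. Set $T_0=S_\ell\cup V$ if $i_0\in S_\ell$, and $T_0=S_\ell$ otherwise. In both cases $v(T_0)=v(S_\ell)$.

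**Phases.** Set
$$\Phi=\Big\lceil\log_2\bar n+\log_{4/3}\frac{12\bar n}\epsilon\Big\rceil,\qquad H=n(1+\log_2n),\qquad R=\Phi+\Big(\frac{\Phi^2H}K\Big)^{1/3},$$
$$\eta=\Big(\frac{\epsilon}{4mR\bar n^2\exp(4K)}\Big)^2,\qquad J=\Big\lceil\frac1\eta\ln\frac{2R\bar n^2}\Delta\Big\rceil.$$

There are $\Phi$ phases. Let $\mathcal Q$ be the partition at the start of phase $t$. The phase assigns a *rate* $\theta_{ij}\in[0,1/2]$ to each unordered pair within a class of $\mathcal Q$. The rates define a random permutation $\sigma_t$: choose a uniformly random maximum matching of each class of $\mathcal Q$, and swap each matched pair $\{i,j\}$ independently with probability $\theta_{ij}$. We put $T_t=\sigma_tT_{t-1}$, with $\sigma_t$ drawn independently of $T_{t-1}$.

The rates are chosen using a clock $\theta$, which starts each phase at $0$. A pair is *live* if it lies within a class of the current $\mathcal P$. When a pair ceases to be live, its rate is *frozen*. For $s\in[0,1]$, let $\mu_s$ be the experiment that draws $T_{t-1}$, the matchings and the swaps, using rate $s$ for live pairs and the frozen rates for the others. Call the resulting coalition $T$. The algorithm can sample from $\mu_s$ without queries.

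Each round of the phase has three steps.

1. Independently $J$ times, draw $s$ uniformly from $[0,1]$ and $T$ from $\mu_s$. Probe all these coalitions and update $\mathcal P$.
2. Freeze each newly separated pair at rate $\theta$. Designate one largest piece of each former class, and let $d$ be the number of players outside the designated pieces.
3. Advance the clock to $\theta'$, where
$$\sqrt{\theta'}=\min\big\{\sqrt\theta+\sqrt{K/d},\ \sqrt{1/2}\big\},$$
with $\theta'=1/2$ if $d=0$. If $\theta'=1/2$, give all live pairs rate $1/2$ and end the phase.

**The final step.** Return the vector $x$ from an optimal solution of
$$\begin{array}{ll}\min&e\\ \text{s.t.}&x(N)=v(N),\quad e\ge0,\\ &x(S_\ell)+e\ge v(S_\ell)\quad\text{for }\ell=1,\dots,m,\\ &x_i=x_j\quad\text{for }i,j\in N\text{ in the same class of }\mathcal P,\\ &x_i=0\quad\text{for }i\in Z\cap N.\end{array}\tag{3}$$
The program is feasible, because either $v(N)=0$ or we can divide $v(N)$ equally within $W$. So the output always satisfies the three axioms. It remains to count the rounds and prove stability.

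**Lemma 2.** *The phases use at most $R$ rounds in total.*

*Proof.* Since $|V|>n$, the piece containing $V$ is always designated. Whenever a real player is counted in $d$, its new class has at most $n$ members and is at most half as large as its former class. Hence the values of $d$ over all rounds sum to at most $H$.

Suppose that $R_0\geq 1$ rounds do not end a phase, and let $d_1,\dots,d_{R_0}$ be their values of $d$. The $k$th of them increases $\sqrt\theta$ by $\sqrt{K/d_k}$. By convexity,
$$\Phi\ge\sum_k\sqrt{K/d_k}\ge R_0^{3/2}\sqrt{K/H}.$$
Thus $R_0\le(\Phi^2H/K)^{1/3}$, and there are exactly $\Phi$ other rounds. □

Let $E_{ij}$ be the event that $v((ij)T)\ne v(T)$. Call a round *good* if every pair that is still live after it satisfies
$$\int_0^1\Pr_{\mu_s}[E_{ij}]\,ds\le\eta, \tag{4}$$
where $\mu_s$ is the experiment used in that round. By Lemma 1, a pair that violates (4) stays live with probability at most $(1-\eta)^J$, conditionally on the earlier rounds. Therefore all rounds are good with probability at least $1-\Delta/2$.

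For the next three lemmas, fix a run in which all rounds are good. Its samples, partitions and rates are now constants, and probabilities refer to a fresh draw of $T_0,\dots,T_\Phi$.

**Lemma 3.** $\Pr[v(T_\Phi)\ne v(T_0)]\le\epsilon/(4m)$.

*Proof.* In each phase, give each matched pair an independent uniform number $U_{ij}\in[0,1]$, and swap the pair when $U_{ij}$ is at most its rate. As the clock runs from $0$ to $1/2$, with live pairs using the clock as their rate, this produces a path from $T_{t-1}$ to $T_t$.

Consider a round that moves the clock from $\theta$ to $\theta'$. Let $\mu'_s$ be defined like $\mu_s$, but after the freezing in step 2. The coalition at time $s\in[\theta,\theta']$ is distributed according to $\mu'_s$. Its value can change only at a time $s=U_{ij}$, for a live matched pair for which $E_{ij}$ holds. For a matched pair, $E_{ij}$ does not depend on whether that pair is itself swapped. Integrating over $U_{ij}$, the probability of a change during this interval is at most
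$$\sum_{\{i,j\}\text{ live}}\int_\theta^{\theta'}\Pr_{\mu'_s}[E_{ij}]\,ds. \tag{5}$$

We compare $\mu'_s$ with $\mu_s$ for $\theta<s\le\theta'$. Given $T_{t-1}$ and the matchings, the experiments differ only in the swap indicators of newly frozen matched pairs. There are at most $d$ such pairs, because they are disjoint and each has a member outside the designated pieces. Each indicator has mean $\theta$ under $\mu'_s$ and mean $s$ under $\mu_s$. Its likelihood ratio has second moment
$$\frac{\theta^2}s+\frac{(1-\theta)^2}{1-s}=1+\frac{(s-\theta)^2}{s(1-s)}\le1+8(\sqrt s-\sqrt\theta)^2,$$
where we used $\theta<s\le1/2$. By independence and step 3, the likelihood ratio of the whole experiment has second moment at most $\exp(8K)$. The Cauchy–Schwarz inequality gives
$$\Pr_{\mu'_s}[E_{ij}]\le\exp(4K)\sqrt{\Pr_{\mu_s}[E_{ij}]}.$$
By (4) and Jensen's inequality, (5) is at most $\bar n^2\exp(4K)\sqrt\eta=\epsilon/(4mR)$. Summing over the rounds proves the lemma. □

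Let $M_t$ be the expected permutation matrix of $\sigma_t$, which is symmetric and doubly stochastic. Define $y^0=M_1\cdots M_\Phi x^\star$. By independence and (1),
$$y^0(T_0)=\mathbb E[x^\star(T_\Phi)\mid \ell,i_0],\qquad y^0(\bar N)=v(N),\qquad\|y^0\|_1\le3. \tag{6}$$

**Lemma 4.** *If $i$ and $j$ lie in the same final class, then $|y^0_i-y^0_j|\le\epsilon/(4\bar n)$.*

*Proof.* Assume $i\neq j$. Fix a phase $t$, write $M=M_t$, and let $C\supseteq C'$ be the classes containing $i,j$ at its start and end. Each pair in $C$ is matched with the same probability $\nu\in\{1/|C|,\,1/(|C|-1)\}$. Thus $M_{ik}=\nu\theta_{ik}$ for $k\in C\setminus\{i\}$, and $M_{ik}=0$ for $k\notin C$.

Any other player of $C$ is separated from $i$ and $j$ in the same round, or from neither. Hence $M_{ik}=M_{jk}$ for all $k\ne i,j$, and so $M_{ii}=M_{jj}$. It follows that the difference of unit vectors $\mathbf 1_i-\mathbf 1_j$ is an eigenvector of $M$, with eigenvalue
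$$c_t=M_{ii}-M_{ij}=1-\sum_{k\ne i}M_{ik}-M_{ij}.$$
All rates are at most $1/2$, so $c_t\ge0$. Pairs within $C'$ have rate $1/2$, so $c_t\le1-|C'|/(2|C|)$.

Consequently $c_t\le3/4$ unless $|C'|<|C|/2$, which happens in at most $\log_2\bar n$ phases. Therefore
$$|y^0_i-y^0_j|=|x^\star_i-x^\star_j|\prod_tc_t\le3(3/4)^{\Phi-\log_2\bar n}\le\frac\epsilon{4\bar n}.\qquad\square$$

**Lemma 5.** *The optimal value of (3) is at most $e^\star+\epsilon$.*

*Proof.* Let $y^1$ be obtained by averaging $y^0$ within each final class. Then $\|y^1-y^0\|_1\le\epsilon/4$ and $\|y^1\|_1\le3$. The common value $\zeta$ of $y^1$ on $Z$ satisfies $|\zeta|\le3/|V|\le\epsilon/(4n)$.

Obtain $y$ from $y^1$ by setting the coordinates in $Z$ to zero and distributing their total equally over $W$. Then $y$ is efficient, is constant on classes, and vanishes on $Z$.

Fix $\ell$ and let $\omega=|S_\ell\cap W|/|W|$. We have
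$$\mathbb E[y^1(T_0)\mid\ell]=y^1(S_\ell)+\omega|V|\zeta,\qquad y(S_\ell)=y^1(S_\ell)-|S_\ell\cap Z|\zeta+\omega|Z|\zeta.$$
The difference has absolute value $\big|\omega|Z\cap N|-|S_\ell\cap Z|\big|\,|\zeta|\le\epsilon/4$. Using (6), then (2), and then Lemma 3, we get
$$y(S_\ell)\ge\mathbb E[x^\star(T_\Phi)\mid\ell]-\frac\epsilon2\ge\mathbb E[v(T_\Phi)\mid\ell]-e^\star-\frac\epsilon2\ge v(S_\ell)-e^\star-\frac{3\epsilon}4.$$
In the last step, conditioning on $\ell$ multiplies the probability in Lemma 3 by at most $m$. Thus $(y,e^\star+\epsilon)$ is feasible. □

*Proof of Theorem 1.* The algorithm uses at most $1+R$ rounds and $((m+1)(n+1)+RJ)\bar n^4$ queries, which are within the stated bounds. With probability at least $1-\Delta/2$, the optimal value of (3) is at most $e^\star+\epsilon$. If the phases were skipped, the value is $0$ and this holds trivially.

We pass from the sample to $\mathcal D$ as Balkanski et al. (2017) and Yan and Procaccia (2021) do. The families $\{S:x(S)+e<v(S)\}$, as $x$ and $e$ vary, are cut out by homogeneous halfspaces in the vector $(\mathbf 1_S,1,v(S))$. They therefore have VC dimension at most $n+2$. For VC dimension $k$, a sample of size $O((k+\log(2/\Delta))/\delta^2)$ estimates the probabilities of all sets in the class to within $\delta$, with probability at least $1-\Delta/2$ (Shalev-Shwartz and Ben-David 2014, Chapter 6).

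The solution of (3) violates no sampled constraint. So with probability at least $1-\Delta$, it has $e\le e^\star+\epsilon$ and its violation probability under $\mathcal D$ is at most $\delta$. □

## B Proof of Theorem 2

We use the probes and the sample size $m$ of Appendix A, without virtual players. Let $\eta=\epsilon\Delta/(4mn)$. In one round, probe $\lceil\eta^{-1}\ln(4n^2/\Delta)\rceil$ coalitions drawn from $\mathcal D$, and query $N$ and further independent samples $S_1,\dots,S_m$. Solve (3) without the constraints involving $Z$. The output is symmetric by Lemma 1.

By the same lemma, with probability at least $1-\Delta/4$, all $i,j$ in a common class satisfy
$$\Pr_{S\sim\mathcal D}[v((ij)S)\ne v(S)]\le\eta.$$
Assume this holds. Let $\sigma$ be a uniformly random permutation that maps each class to itself. Every such permutation is a product of at most $n$ transpositions within classes, and each partial product preserves $\mathcal D$. Hence $g(S)=\Pr_\sigma[v(\sigma S)\ne v(S)]$ has mean at most $n\eta$. By Markov's inequality, $g(S_\ell)\le\epsilon$ for all $\ell$, except with probability $\Delta/4$.

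In that case the class average $y$ of a least core allocation $x^\star$ satisfies
$$y(S_\ell)=\mathbb E_\sigma[x^\star(\sigma S_\ell)]\ge \mathbb E_\sigma[v(\sigma S_\ell)]-e^\star\ge v(S_\ell)-e^\star-\epsilon.$$
So the program has value at most $e^\star+\epsilon$. The VC argument of Appendix A completes the proof. □

## C Proof of Theorem 3

We hide a partition of the players into triples, each with one member of $A$ and two of $B$, and build two games on it. In the first game the members of a triple are twins, so symmetry fixes the total payment to $A$ at $1/3$. The second game has a few winning coalitions removed. This lowers $e^\star$ enough that no allocation that is constant on triples is stable. Finding a removed coalition requires learning the triples, and an algorithm can learn only one block of them per round.

Let $p=(a+2b)/3$. For $k=1,2,3$, let $F_k(\alpha,\beta)$ be the probability that at least $k$ of three independent events, with probabilities $\alpha,\beta,\beta$, occur. Define
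$$\mathcal R_\tau=\{(\alpha,\beta)\in[0,1]^2:F_k(\alpha,\beta)\ge F_k(a,b)-\tau\text{ for }k=1,2,3\}.$$

**Lemma 6.** *There are $w\in[0,1]$ and $\gamma>0$ such that, for all sufficiently small $\tau>0$,*
$$w\alpha+(1-w)\beta\ge p+\gamma\qquad\text{for all }(\alpha,\beta)\in\mathcal R_\tau. \tag{7}$$
*If $(a,b)=(1,0)$, one may take $w=1/2$ and any $\gamma\in(0,1/6)$.*

*Proof.* We have $F_1+F_2+F_3=\alpha+2\beta$. Hence $(\alpha+2\beta)/3\ge p$ on $\mathcal R_0$, and equality forces $F_k(\alpha,\beta)=F_k(a,b)$ for all $k$. In that case the two counts have the same distribution. Evaluating their generating functions at $1+s$ gives
$$(1+\alpha s)(1+\beta s)^2=(1+as)(1+bs)^2.$$
So the multisets $\{\alpha,\beta,\beta\}$ and $\{a,b,b\}$ coincide, which means $(\alpha,\beta)=(a,b)$.

Let $g(\alpha,\beta)=(a-b)(\alpha-\beta)$. Since $g(a,b)>0$, the function $(\alpha+2\beta)/3-p$ is bounded below by a positive constant on the compact set $\mathcal R_0\cap\{g\le0\}$. For small $\lambda\in(0,1/3]$, it follows that
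$$(\alpha+2\beta)/3-p+\lambda g(\alpha,\beta)>0\qquad\text{throughout }\mathcal R_0.$$
The left side equals $w\alpha+(1-w)\beta-p$ for $w=1/3+\lambda(a-b)$.

Take any positive $\gamma$ below the minimum of this function on $\mathcal R_0$. The compact sets $\mathcal R_\tau\cap\{w\alpha+(1-w)\beta\le p+\gamma\}$, for $\tau>0$, are nested and have empty intersection. They are therefore empty for small $\tau$.

If $(a,b)=(1,0)$, then $\mathcal R_0$ consists of the points with $\alpha=1$ or $\beta=1$. With $w=1/2$, the minimum in question is $1/2-1/3=1/6$. □

Fix $0<\epsilon<\gamma$, and fix a positive $\tau<\gamma-\epsilon$ satisfying (7). Set
$$\rho=\frac\tau{3r},\qquad h=\Big\lfloor\frac n{3r}\Big\rfloor.$$
If $c$ is small enough and $n$ is large, the assumption on $r$ gives
$$\rho^2h\ge\frac{\tau^2n}{54r^3}\ge384\ln n. \tag{8}$$

**The games.** Order $A$ and $B$ independently and uniformly at random. The $l$th *triple* consists of the $l$th player of $A$ and the players in positions $2l-1$ and $2l$ of $B$. Divide the first $rh$ triples into consecutive *blocks* $1,\dots,r$ of $h$ triples each.

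Let $f_{t,k}(S)$ be the fraction of triples in block $t$ that have at least $k$ members in $S$. We say that $S$ *passes block $t$* if
$$f_{t,k}(S)\ge F_k(a,b)-2t\rho\qquad\text{for }k=1,2,3.$$
Let $z$ pay $w/h$ to each member of $A$ in block $r$, pay $(1-w)/(2h)$ to each member of $B$ in block $r$, and pay zero to everyone else. Define two $\{0,1\}$-valued games by
$$v(S)=1\iff S\text{ passes all }r\text{ blocks},$$
$$u(S)=1\iff v(S)=1\text{ and }z(S)\ge p+\gamma-\rho.$$

Both games are monotone. Since $(1,1)\in\mathcal R_\tau$, we have $p+\gamma\le1=z(N)$, so $u(N)=v(N)=1$. By (7), $(0,0)\notin\mathcal R_\tau$, so $F_k(a,b)>\tau>2\rho$ for some $k$, and $\emptyset$ fails block $1$. Thus both are monotone simple games.

**Lemma 7.** *There is $\delta>0$, depending only on $a$ and $b$, such that for large $n$ no allocation is both symmetric for $v$ and $(\epsilon,\delta)$-stable for $u$. If $(a,b)=(1,0)$, this holds for every $\delta<1$.*

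*Proof.* The allocation $z$ shows that the least core value of $u$ satisfies $e^\star(u)\le1-p-\gamma+\rho$. Let $x$ be symmetric for $v$. If
$$u(S)=1\quad\text{and}\quad x(S)\le p, \tag{9}$$
then $x(S)+e^\star(u)+\epsilon\le1-\gamma+\rho+\epsilon<u(S)$. It therefore suffices to show that (9) has probability greater than $\delta$ for $S\sim\mathcal D_{a,b}$.

Each $f_{t,k}(S)$ is an average of $h$ independent indicators with mean $F_k(a,b)$. Also, $z(S)$ has mean $wa+(1-w)b\ge p+\gamma$, and $\sum_iz_i^2\le1/h$. Hoeffding's inequality and (8) give
$$\Pr[u(S)=0]\le(3r+1)\exp(-2\rho^2h)=o(1).$$

The members of a triple are twins in $v$, so $x$ is constant on triples. By efficiency, $Y=x(S)-p$ has mean zero. It is a sum of independent centered variables $Y_i$ with $\mathbb EY_i^4\le\kappa(\mathbb EY_i^2)^2$, where $\kappa$ is the maximum of $3$ and the numbers $1/(\pi(1-\pi))$ for $\pi\in\{a,b\}\cap(0,1)$. Expanding the fourth power gives $\mathbb EY^4\le\kappa s^4$, where $s^2=\mathbb EY^2$. If $s>0$, Hölder's inequality and the Cauchy–Schwarz inequality yield
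$$\frac s{\sqrt\kappa}\le\mathbb E|Y|=2\,\mathbb E\big[|Y|\mathbf 1_{Y<0}\big]\le2s\sqrt{\Pr[Y<0]}.$$
Thus $\Pr[x(S)\le p]\ge1/(4\kappa)$, which also holds when $s=0$. We may take $\delta=1/(8\kappa)$.

If $(a,b)=(1,0)$, then $u(A)=1$ and $x(A)=1/3=p$, so (9) holds with probability $1$. □

**Lemma 8.** *A deterministic $(r,q)$-algorithm receives the same answers on $u$ and on $v$, except with probability at most $8rq\exp(-\rho^2h/96)$ over the orderings.*

*Proof.* Consider a *reference run* in which a query $S$ in round $t$ is answered by
$$v_t(S)=\mathbf 1[S\text{ passes blocks }1,\dots,t].$$
If these answers are consistent with no game, let the algorithm continue in an arbitrary fixed way within its budgets. The queries in round $t$ of this run are determined by blocks $1,\dots,t-1$.

Condition on those blocks, and fix a query $S$ of round $t$. The remaining players of $A$ and of $B$ are still uniformly ordered. Let $\alpha$ and $\beta$ be the respective fractions of them that lie in $S$. Then $\mathbb Ez(S)=w\alpha+(1-w)\beta$, and for every $t'\ge t$,
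$$|\mathbb Ef_{t',k}(S)-F_k(\alpha,\beta)|\le\frac1{2h}\le\frac\rho2.$$
The first inequality compares two draws with and without replacement from at least $2h$ members of $B$. The second follows from (8).

Exchanging two members of $A$, or two members of $B$, in the ordering changes $f_{t',k}(S)$ or $z(S)$ by at most $2/h$. Revealing the $3h$ positions of the relevant block one at a time therefore gives a Doob martingale with differences at most $2/h$. By Azuma's inequality, each of these quantities deviates from its mean by more than $\rho/2$ with probability at most $2\exp(-\rho^2h/96)$. There are at most $4r$ quantities. Call $S$ *typical* if none of them deviates by more than $\rho/2$.

We claim that a typical query has $u(S)=v(S)=v_t(S)$. This is clear if $v_t(S)=0$. If $v_t(S)=1$, then for all $t'>t$ and all $k$,
$$f_{t',k}(S)\ge f_{t,k}(S)-2\rho\ge F_k(a,b)-2t'\rho,$$
so $v(S)=1$. Moreover,
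$$F_k(\alpha,\beta)\ge f_{t,k}(S)-\rho\ge F_k(a,b)-(2r+1)\rho\ge F_k(a,b)-\tau.$$
Thus $(\alpha,\beta)\in\mathcal R_\tau$. By (7), $z(S)\ge p+\gamma-\rho$, so $u(S)=1$ as well.

By a union bound, all queries of the reference run are typical except with the stated probability. In that event, induction on the rounds shows that the runs on $u$ and on $v$ both coincide with the reference run. □

*Proof of Theorem 3.* Draw the orderings, and run the algorithm on $u$ and on $v$ with the same coins and the same samples from $\mathcal D_{a,b}$. Both runs succeed with probability at least $1/3$. When they do, Lemma 7 shows that their outputs differ, so they received different answers. Applying Lemma 8 to each fixed choice of coins and samples gives
$$8rq\exp(-\rho^2h/96)\ge1/3.$$
For large $n$, (8) implies $24r\le n^2\le\exp(\rho^2h/192)$. Therefore
$$q\ge\exp(\rho^2h/192)\ge\exp\Big(\frac{\tau^2n}{10368\,r^3}\Big),$$
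which is at least $2^{cn/r^3}$ for sufficiently small $c$. □

## D Proof of Theorem 4

Let $v$ equal $1$ on $A$ and on $N$, and $0$ elsewhere. Dividing the value equally within $A$ shows that $e^\star=0$. All members of $A$ are twins, as are all members of $B$. A successful output is therefore constant on $A$, constant on $B$, and has $x(A)\ge1-\epsilon>1/3$. In particular, $x_i\ne x_j$ for all $i\in A$ and $j\in B$.

For such a pair, let $v_{ij}$ agree with $v$ except that $v_{ij}(A-i+j)=1$. Players $i$ and $j$ are twins in $v_{ij}$, so a successful output on this game has $x_i=x_j$.

Run the algorithm on $v$ and on $v_{ij}$ with the same coins. Both runs succeed with probability at least $1/3$, and they can differ only if the run on $v$ queries $A-i+j$. Hence the run on $v$ queries each of these $2n^2/9$ distinct coalitions with probability at least $1/3$. Summing over them gives $q\ge2n^2/27$. □
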